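\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=orange]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\tcalD}{\widetilde{\calD}}
\newcommand{\Cg}{C_{\mathtt{g}}}
\newcommand{\Dg}{D_{\mathtt{g}}}
\newcommand{\lth}{^{(\lambda)}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hSigma}{\widehat{\Sigma}}
\newcommand{\hPi}{\widehat{\Pi}}
\newcommand{\hGamma}{\widehat{\Gamma}}
\newcommand{\bfX}{\boldsymbol{X}}
\newcommand{\bfZ}{\boldsymbol{Z}}
\newcommand{\bias}{\mathtt{b}_{\lambda}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rank}{rank}

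\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{A Short Proof of the Convergence Rate\\of Regularized Fr\'echet Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized Fr\'echet regression, introduced by Song and Han, extends principal component regression to responses in a metric space. Its rate of convergence was established through weak convergence, an entropy-based maximal inequality and two peeling arguments. We give a short, self-contained proof that uses none of these. The regression weights can be negative, and we show that the growth condition of the theorem therefore forces the response space to be a convex subset of a Hilbert space. The estimator is then the projection of a linear prediction, and the rate follows from Chebyshev's inequality and a one-line eigenvector estimate. The argument also gives more: the stochastic error is of order $n^{-1/2}$ for every growth exponent, with no entropy bound and no restriction on the evaluation point. Finally, we show that the accompanying bound for noisy covariates is false as printed, and we prove a corrected form.
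\end{abstract}

\tableofcontents

\section{Introduction}

Many regression problems have responses, such as distributions or correlation matrices, that are naturally compared by a distance. Global Fr\'echet regression \cite{PM19} predicts such a response by minimizing a weighted average of squared distances, with weights borrowed from least squares. To cope with high-dimensional or noisy covariates, Song and Han \cite{SH23} compute these weights from the leading principal components only.

Their central statistical guarantee is a rate of convergence \cite[Theorem 2]{SH23}. Since a minimizer over an abstract metric space has no formula, their proof studies the whole random objective function. It establishes consistency, bounds a local empirical process by an entropy integral, and then peels the space into shells, once for the bias and once for the variance.

In this paper we show that, under the hypotheses of that theorem, the minimizer does have a formula. Once the formula is known, only a few sample means have to be controlled.

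\subsection{Contributions}

First, we prove that the growth condition of \cite{SH23} makes a bounded response space isometric to a convex subset of a Hilbert space (Lemma \ref{lem:flat}). The proof is deterministic and involves only finite sums of squared distances.

Second, we deduce the rate theorem for every growth exponent, threshold and evaluation point (Theorem \ref{thm:rate}), by way of a sharper bound (Theorem \ref{thm:sharp}). The whole proof is in Appendices \ref{app:flat} and \ref{app:rate}. Its only probabilistic tools are Chebyshev's inequality and the law of large numbers. We make explicit one hypothesis that \cite{SH23} uses without listing it, the $\sqrt n$-consistency of the sample covariance. The rate theorem is false without it (Example \ref{ex:heavy}).

Third, as a by-product, we give a counterexample to the de-noising bound \cite[Theorem 3]{SH23} and repair that bound by means of a spectral gap (Theorem \ref{thm:noise}).

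\subsection{Related work}

\paragraph{Rates from entropy.}
The proof in \cite{SH23} adapts that of Petersen and M\"uller \cite{PM19}; related empirical process arguments for Fr\'echet means appear in \cite{Sch19,ALP20}. We know of no other proof of the rate theorem for the regularized estimator.

\paragraph{Rates from stability.}
Entropy conditions can often be avoided by replacing one observation at a time and tracking the minimizer, as in Escande \cite{Esc24}. Sch\"otz \cite{Sch26} and Im and Kurisu \cite{IK26} have recently obtained entropy-free bounds for weighted Fr\'echet means and local regression, including on curved spaces. For the squared loss, these weighted bounds rely on quadratic growth and nonnegative weights. Here the growth exponent is arbitrary and the weights are signed. Our proof needs no resampling.

\paragraph{Hilbert-valued responses.}
When the responses are known to lie in a convex subset of a Hilbert space, Fr\'echet regression reduces to linear regression followed by a projection. This is familiar from the Hilbert and Wasserstein examples in \cite{PM19} and \cite[Appendix A]{SH23}, and Lemma \ref{lem:proj} is that standard computation. What we add is that the hypotheses of the theorem allow no other case.

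\paragraph{Geometry forced by minimizers.}
Sch\"otz \cite{Sch19} remarks that growth with exponent $2$ and constant $1$, assumed for all probability measures, implies nonpositive curvature; see also \cite{Stu03}. Asplund \cite{Asp69} proved that a subset of a Hilbert space with a single-valued continuous nearest-point map is convex. These are the closest precedents for Lemma \ref{lem:flat} known to us, and the second one motivated it. In our setting the Hilbert space is not given and must be constructed. We perturb a near-minimizer in the spirit of Ekeland \cite{Eke74}, and then use Schoenberg's construction of an inner product \cite{Sch38}. Both steps are carried out in full.

\subsection{Organization}
Sections \ref{sec:prelim} and \ref{sec:problem} fix notation and define the estimator. Section \ref{sec:main} states the assumptions and theorems and outlines the proofs. Section \ref{sec:disc} explains the scope of the method. The appendices contain the complete proofs.

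\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Throughout, $(\calM,d)$ is a metric space with $\Delta\coloneqq\diam(\calM)<\infty$. Matrices carry the spectral norm, $A^\dagger$ is the Moore--Penrose inverse, and $A\lth$ is obtained from $A$ by setting to zero all singular values that are at most $\lambda$. For a positive semidefinite $S$, put $\|v\|_S\coloneqq(v^\top S^\dagger v)^{1/2}$. We write $a\wedge b=\min\{a,b\}$. For positive, possibly random $r_n$, the notation $\xi_n=O_P(r_n)$ means that $\|\xi_n\|/r_n$ is bounded in probability.

\subsection{Global Fr\'echet regression}
Let $\nu$ be the law of a pair $(X,Y)$ in $\RR^p\times\calM$. We always assume $\Exp_\nu\|X\|^2<\infty$, so that $X$ has a mean $\mu_\nu$ and a covariance $\Sigma_\nu$. The global Fr\'echet regression function at $x\in\RR^p$ is the minimizer over $y\in\calM$ of
\[
\Exp_\nu\big[\{1+(X-\mu_\nu)^\top\Sigma_\nu^\dagger(x-\mu_\nu)\}\,d^2(Y,y)\big].
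\]
The weight in braces has mean one, but it need not be positive.

\section{Problem and methodology}\label{sec:problem}

\begin{definition}[Regularized Fr\'echet regression \cite{SH23}]
For $\lambda\ge0$, let
\[
w_\nu\lth(x',x)\coloneqq1+(x'-\mu_\nu)^\top\big[\Sigma_\nu\lth\big]^\dagger(x-\mu_\nu),
\qquad
R_\nu\lth(y;x)\coloneqq\Exp_\nu\big[w_\nu\lth(X,x)\,d^2(Y,y)\big],
\]
and $\varphi_\nu\lth(x)\coloneqq\argmin_{y\in\calM}R_\nu\lth(y;x)$.
\end{definition}

Let $\calD_n=\{(X_i,Y_i)\}_{i\le n}$ be an IID sample from $\nu^*$, identified with its empirical measure. Write $\mu,\Sigma$ for the covariate mean and covariance under $\nu^*$, and $\hmu,\hSigma$ for those under $\calD_n$. The problem is to bound the distance from the estimator $\varphi_{\calD_n}\lth(x)$ to the target $\varphi_{\nu^*}^{(0)}(x)$ as $n\to\infty$, with $\nu^*$, $\lambda$ and $x$ fixed.

\section{Main results}\label{sec:main}

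\subsection{Model assumptions and examples}

Fix $x\in\RR^p$. Conditions \ref{C0}--\ref{C2} are those of \cite[Section 4.1]{SH23}, with the same quantifiers. We merge the two cases of their growth condition into one inequality, and we omit the separation clause of their (C0), which follows from \ref{C1}.

\begin{enumerate}[label=(C\arabic*),start=0]
\item\label{C0} (\texttt{Existence}) For every $\nu$ and every $\lambda\ge0$, the minimizer $\varphi_\nu\lth(x)$ exists and is unique.

\item\label{C1} (\texttt{Growth}) There are $\Cg,\Dg>0$ and $\alpha>1$, which may depend on $x$, such that for every $\nu$, every $\lambda\ge0$ and every $y\in\calM$,
\[
R_\nu\lth(y;x)-R_\nu\lth\big(\varphi_\nu\lth(x);x\big)\ \ge\ \Cg\,\big\{d\big(y,\varphi_\nu\lth(x)\big)\wedge\Dg\big\}^\alpha .
\]

\item\label{C2} (\texttt{Bounded entropy}) For every $y\in\calM$,
\[
\limsup_{\delta\to0}\int_0^1\sqrt{1+\log\mathfrak N\big(B_d(y,\delta),\delta\varepsilon\big)}\,\mathrm d\varepsilon<\infty,
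\]
where $B_d(y,\delta)$ is the closed ball and $\mathfrak N(S,r)$ is the least number of $r$-balls covering $S$.

\item\label{C3} (\texttt{Covariance}) $\|\hSigma-\Sigma\|=O_P(n^{-1/2})$.
\end{enumerate}

Condition \ref{C3} holds whenever $\Exp\|X\|^4<\infty$. It is not listed in \cite{SH23}, but it is used in Step 1 of the proof of Lemma 2 there. Example \ref{ex:heavy} shows that it cannot be dropped.

\begin{example}\label{ex:interval}
Let $\calM=[-1,1]$. Each objective equals $(y-\ell)^2$ plus a constant, for some $\ell\in\RR$. Hence \ref{C0}--\ref{C2} hold, with $\alpha=2$, $\Cg=1$ and $\Dg$ as large as we like.
\end{example}

\begin{example}\label{ex:heavy}
In Example \ref{ex:interval}, let $X$ be real and symmetric with $P(|X|>t)=t^{-3}$ for $t\ge1$. Take $Y=\operatorname{sign}X$, $\lambda=0$ and $x=1$. Then $\Sigma=3$, $\Exp[XY]=3/2$, and the target is $1/2$. With probability tending to one, the estimator equals $\overline Y+\hGamma(1-\hmu)/\hSigma$, where $\hGamma$ is the sample covariance of $X$ and $Y$. The quantities $\overline Y$, $\hmu$ and $\hGamma-3/2$ are $O_P(n^{-1/2})$, so an error of order $n^{-1/2}$ would force $\hSigma-3=O_P(n^{-1/2})$. But $P(X^2>t)=t^{-3/2}$, so $n^{1/3}(\hSigma-3)$ has a nondegenerate $3/2$-stable limit \cite[XVII.5]{Fel71}.
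\end{example}

\subsection{Theorem statements}

\subsubsection{Noiseless covariate setting}

Our goal is the following statement. It is \cite[Theorem 2]{SH23}, without the upper bound on $\|x-\mu\|_\Sigma$ imposed there.

\begin{theorem}[Rate of convergence]\label{thm:rate}
Assume \ref{C0}--\ref{C3}. For every $\lambda\ge0$,
\[
d\big(\varphi_{\calD_n}\lth(x),\varphi_{\nu^*}^{(0)}(x)\big)
=O_P\Big(\bias(x)^{\frac1{\alpha-1}}+n^{-\frac1{2(\alpha-1)}}\Big),
\]
where $\bias(x)\coloneqq\rank(\Sigma-\Sigma\lth)^{1/2}\,\|x-\mu\|_{\Sigma-\Sigma\lth}$.
\end{theorem}

We derive it from a bound that involves neither the growth constants nor the rank.

\begin{theorem}[Parametric rate]\label{thm:sharp}
Assume \ref{C0} and \ref{C1}, and let $\calM$ be separable. For every $\lambda\ge0$,
\[
d\big(\varphi_{\calD_n}\lth(x),\varphi_{\nu^*}^{(0)}(x)\big)
\le\Delta\,\|x-\mu\|_{\Sigma-\Sigma\lth}+O_P(r_n),
\qquad r_n\coloneqq n^{-1/2}+\|\hSigma-\Sigma\|.
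\]
\end{theorem}

Both theorems allow $\Sigma$ to be singular. They also allow $\lambda$ to be a positive eigenvalue of $\Sigma$, a case that the variance bound \cite[Lemma 2]{SH23} excludes.

\subsubsection{Error-prone covariate setting}

Let $\tcalD_n=\{(Z_i,Y_i)\}_{i\le n}$ have the same responses as $\calD_n$ and arbitrary covariates $Z_i\in\RR^p$. Let $\bfX,\bfZ\in\RR^{n\times p}$ be the two design matrices, and let $A,B$ be obtained from them by subtracting the mean row. Thresholding a covariance at $\lambda$ amounts to thresholding $A$ or $B$ at $\tau\coloneqq\sqrt{n\lambda}$. Write $\sigma_+$ for the smallest singular value above $\tau$ ($\infty$ if there is none), and $\sigma_-$ for the largest one not above $\tau$ ($0$ if there is none). Define
\[
g\coloneqq\{\sigma_+(A)-\sigma_-(B)\}\wedge\{\sigma_+(B)-\sigma_-(A)\}>0 .
\]

\begin{theorem}[De-noising, corrected]\label{thm:noise}
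Assume \ref{C0} and \ref{C1}. If $x-\hmu$ lies in the row space of $A$, then
\[
d\big(\varphi_{\tcalD_n}\lth(x),\varphi_{\calD_n}\lth(x)\big)
\le\Delta\cdot\frac{\|\bfZ-\bfX\|}{g}\cdot\big(2\|x-\hmu\|_{\hSigma}+1\big).
\]
\end{theorem}

\paragraph{Remarks on Theorem \ref{thm:noise}.}
For small noise, \cite[Theorem 3]{SH23} claims a constant times the $1/\alpha$-th power of this bound, with $g$ replaced by the smallest singular value of $A$ or $B$ above the threshold. That claim is false, whether the threshold is read as $\lambda$ or as $\tau$.

To see this, take Example \ref{ex:interval} with $n=2$, $p=1$, $\lambda=x=1$, and
\[
(X_1,X_2)=(Y_1,Y_2)=(1,-1),\qquad Z_i=(1+\varepsilon)X_i .
\]
The variance of the $X_i$ is discarded and that of the $Z_i$ is kept, so the two estimates are $0$ and $1/(1+\varepsilon)$. Yet $\|\bfZ-\bfX\|=\sqrt2\,\varepsilon$ and both singular values are at least $\sqrt2$, so the claimed bound tends to zero as $\varepsilon\downarrow0$. The faulty step, in the proof of \cite[Lemma 6]{SH23}, treats hard thresholding as a $1$-Lipschitz map.

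Theorem \ref{thm:noise} does recover the claim, with threshold $\tau$, when $g$ is at least a fixed fraction of $\sigma_+(A)\wedge\sigma_+(B)$. Indeed, distances are at most $\Delta$, and $t\wedge1\le t^{1/\alpha}$. This always covers $\lambda=0$.

\subsection{Proof sketches}

\paragraph{Proof of Theorems \ref{thm:rate} and \ref{thm:sharp}.}
Every affine combination of squared distance functions is the objective of some design with two covariate values, so \ref{C1} applies to all such combinations. Perturbing within this family yields the exact bias--variance identity, and that identity makes $\calM$ a convex subset of a Hilbert space. Projection onto a convex set does not increase distances, so it remains to compare linear predictions. We remove the threshold first, at the cost of the bias term, and then pass from the sample to the population. In this order no spectral gap at $\lambda$ is needed.

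\paragraph{Proof of Theorem \ref{thm:noise}.}
After the same reduction, we compare the two weight vectors by Wedin's argument for singular subspaces \cite{Wed72}.

\section{Discussion}\label{sec:disc}

The proof depends on \ref{C1} being required of every distribution, as it is in \cite{SH23}. It thereby shows how restrictive that requirement is. For instance, a bounded Riemannian manifold, which is Example 4 of \cite{SH23}, can satisfy it only if it is flat. Letting the constants depend on $\nu$ does not enlarge the class of spaces; see the remark at the end of Appendix \ref{app:flat}.

A theory for curved spaces must therefore restrict the weights or the distributions, for example by assuming growth only at $\nu^*$ as in \cite{PM19}. We make no claim about that different setting. Similarly, Theorem \ref{thm:sharp} gives consistency when $\lambda$ is below the smallest positive eigenvalue of $\Sigma$, but it uses \ref{C1}, which the consistency result \cite[Theorem 1]{SH23} does not assume.

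A natural next question is quantitative. If growth is assumed only for weights whose negative part has mass at most $t$, how close to flat must $\calM$ be when $t$ is large?

\appendix

\section{Consequences of the model assumptions}\label{app:flat}

\begin{lemma}[Flatness]\label{lem:flat}
Under \ref{C0} and \ref{C1}, $\calM$ is isometric to a convex subset of a real Hilbert space $\calH$.
\end{lemma}

\begin{proof}
Let $\calF$ be the set of finite sums $\sum_j a_j\,d^2(z_j,\cdot)$ with $z_j\in\calM$, $a_j\in\RR$ and $\sum_ja_j=1$. The letters $P,Q$ denote finitely supported probability measures on $\calM$, and $F_P\coloneqq\int d^2(z,\cdot)\,P(\mathrm dz)\in\calF$.

\paragraph{Step 1: Every $F\in\calF$ is a regression objective.}
Separating the coefficients by sign, write $F=(1+t)F_P-tF_Q$ with $t\ge0$. Fix a unit vector $e\in\RR^p$ and put
\[
\nu=\tfrac12\,\delta_{x+te}\otimes P+\tfrac12\,\delta_{x+(1+t)e}\otimes Q .
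\]
Then $\mu_\nu=x+(t+\frac12)e$ and $\Sigma_\nu^\dagger=4ee^\top$. The weights $w_\nu^{(0)}(\cdot,x)$ at the two covariate values are therefore $2(1+t)$ and $-2t$, and $R_\nu^{(0)}(\cdot\,;x)=F$. By \ref{C0} and \ref{C1}, $F$ has a unique minimizer $m$, and
\begin{equation}\label{eq:growth}
F(y)-F(m)\ge\Cg\,\{d(y,m)\wedge\Dg\}^\alpha\qquad(y\in\calM).
\end{equation}

\paragraph{Step 2: The bias--variance identity.}
Fix $P$. Let $m_P$ be the minimizer of $F_P$ and $v_P$ the minimum. We claim that
\begin{equation}\label{eq:identity}
F_P(z)=v_P+d^2(z,m_P)\qquad(z\in\calM).
\end{equation}
On $\calF$ define $J(F)\coloneqq\int F\,\mathrm dP-\min F\ge0$. Given $\varepsilon>0$, choose $F\in\calF$ with $J(F)\le\inf J+\varepsilon^2$, and call its minimizer $m_\varepsilon$. For $z,z'\in\calM$ put $h=d^2(z,\cdot)-d^2(z',\cdot)$. Then $F+\varepsilon h\in\calF$; call its minimizer $m'$. Written out, the inequality $J(F)-J(F+\varepsilon h)\le\varepsilon^2$ reads
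\begin{equation}\label{eq:key}
\big\{F(m')-F(m_\varepsilon)\big\}+\varepsilon\Big\{h(m')-\int h\,\mathrm dP\Big\}\le\varepsilon^2 .
\end{equation}

We use \eqref{eq:key} twice. The first brace is nonnegative, so $h(m')\le\int h\,\mathrm dP+\varepsilon$. Also $|h|\le\Delta^2$, so the first brace is at most $\varepsilon^2+2\Delta^2\varepsilon$. By \eqref{eq:growth}, this gives $d(m',m_\varepsilon)\to0$ as $\varepsilon\to0$, uniformly in $z,z'$. Since $h$ is $4\Delta$-Lipschitz, we obtain $h(m_\varepsilon)\le\int h\,\mathrm dP+o(1)$, that is,
\begin{equation}\label{eq:approx}
d^2(z,m_\varepsilon)-d^2(z',m_\varepsilon)\le F_P(z)-F_P(z')+o(1)\qquad\text{uniformly in }z,z'.
\end{equation}

The choice $(z,z')=(m_P,m_\varepsilon)$ shows that $m_\varepsilon\to m_P$. In the limit, \eqref{eq:approx} says that $G\coloneqq F_P-d^2(\cdot,m_P)$ satisfies $G(z')\le G(z)$ for all $z,z'$. So $G$ is constant, with value $G(m_P)=v_P$. This proves \eqref{eq:identity}.

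\paragraph{Step 3: The inner product.}
On the vector space of finitely supported signed measures on $\calM$ with total mass zero, consider the symmetric bilinear form $\langle\rho,\rho'\rangle\coloneqq-\frac12\iint d^2\,\mathrm d\rho\,\mathrm d\rho'$. Applying \eqref{eq:identity} twice gives $\iint d^2\,\mathrm dP\,\mathrm dQ=v_P+v_Q+d^2(m_P,m_Q)$, and hence
\begin{equation}\label{eq:form}
\langle P-Q,P-Q\rangle=d^2(m_P,m_Q).
\end{equation}
Every $\rho$ is a multiple of some $P-Q$, so the form is positive semidefinite. Let $\calH$ be the completion of the quotient by its null space.

Fix $o\in\calM$ and let $\iota(y)\in\calH$ be the class of $\delta_y-\delta_o$. Since $m_{\delta_y}=y$, equation \eqref{eq:form} shows that $\iota$ is an isometry. With $Q=\delta_{m_P}$, it also shows that $\int\iota\,\mathrm dP=\iota(m_P)$. Thus $\iota(\calM)$ is convex.
\end{proof}

From now on we identify $\calM$ with $\iota(\calM)$. It contains $0$, so $\|y\|\le\Delta$ for all $y\in\calM$. If $\calM$ is separable or $\nu$ is finitely supported, we can define the \emph{linear prediction} in $\calH$:
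\begin{equation}\label{eq:linear}
\ell_\nu\lth\coloneqq\Exp_\nu\big[w_\nu\lth(X,x)\,Y\big]
=\Exp_\nu Y+\Gamma_\nu\big[\Sigma_\nu\lth\big]^\dagger(x-\mu_\nu),
\qquad
\Gamma_\nu v\coloneqq\Exp_\nu\big[v^\top(X-\mu_\nu)\,Y\big].
\end{equation}

\begin{lemma}[Projection]\label{lem:proj}
Let $\varphi,\ell$ be the minimizer and the linear prediction for $(\nu,\lambda)$, and let $\varphi',\ell'$ be those for $(\nu',\lambda')$. Then $d(\varphi,\varphi')\le\|\ell-\ell'\|$.
\end{lemma}

\begin{proof}
The weights have mean one, so $R_\nu\lth(y;x)=\|y-\ell\|^2+\text{const}$. The segment from $\varphi$ to $\varphi'$ lies in $\calM$, and minimality along it gives $\langle\ell-\varphi,\varphi'-\varphi\rangle\le0$. Likewise $\langle\ell'-\varphi',\varphi-\varphi'\rangle\le0$. Adding the two yields $\|\varphi-\varphi'\|^2\le\langle\ell-\ell',\varphi-\varphi'\rangle$, and Cauchy--Schwarz finishes the proof.
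\end{proof}

\paragraph{Remark on Lemma \ref{lem:flat}.}
This remark is not used elsewhere. The lemma remains true if we assume only that, for each $\nu$, all minimizing sequences of $R_\nu^{(0)}(\cdot\,;x)$ converge to one minimizer. In particular, the constants in \ref{C1} may depend on $\nu$.

To see this, enlarge $\calF$ to the functions $F_a=\sum_za(z)\,d^2(z,\cdot)$ with $a\in\ell^1(\calM)$ and $\sum_za(z)=1$. The construction in Step 1 still applies. The map $a\mapsto J(F_a)$ is continuous and bounded below on a complete metric space. For any such map and any $\eta>0$, Ekeland's principle \cite{Eke74} provides a point $a$ with $J(F_a)-J(F_b)\le\eta\|a-b\|_1$ for all $b$. So $F=F_a$ satisfies \eqref{eq:key} for every $\varepsilon>0$, with $2\eta\varepsilon$ on the right. As $\varepsilon\to0$, the points $m'$ form a minimizing family for $F_a$. Hence the minimizer of $F_a$ satisfies \eqref{eq:approx} with error $2\eta$. Let $\eta\to0$ and conclude as before.

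\section{Proof of Theorems \ref{thm:rate} and \ref{thm:sharp}}\label{app:rate}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
By Lemma \ref{lem:proj}, the distance in question is at most
\[
\big\|\ell_{\calD_n}^{(0)}-\ell_{\nu^*}^{(0)}\big\|+\big\|\ell_{\calD_n}\lth-\ell_{\calD_n}^{(0)}\big\| .
\]
Almost surely $X-\mu$ lies in the range of $\Sigma$. Projecting $x$ and all covariates onto that range changes neither the weights nor the claimed bound, so we may assume that $\Sigma$ is invertible. (If $\Sigma=0$, all weights equal one and only the sample mean of $Y$ remains.) By the law of large numbers, $r_n\to0$ in probability. Hence $\hSigma$ is invertible with probability tending to one. We work on that event, where
\begin{equation}\label{eq:inverse}
\hSigma^{-1}-\Sigma^{-1}=\hSigma^{-1}(\Sigma-\hSigma)\Sigma^{-1}=O_P(r_n).
\end{equation}

\paragraph{Step 1: Variance.}
For a square-integrable variable $\xi$ in a separable Hilbert space, the mean $\overline\xi$ of $n$ IID copies satisfies $\Exp\|\overline\xi-\Exp\xi\|^2\le\Exp\|\xi\|^2/n$. Apply this to $X$, to $Y$, and to the product of $Y$ with each coordinate of $X$. By Chebyshev's inequality, $\hmu$, $\overline Y$ and $\hGamma\coloneqq\Gamma_{\calD_n}$ are within $O_P(n^{-1/2})$ of their population values. Then \eqref{eq:linear} and \eqref{eq:inverse} give $\ell_{\calD_n}^{(0)}-\ell_{\nu^*}^{(0)}=O_P(r_n)$.

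\paragraph{Step 2: Bias.}
Let $\Pi$ and $\hPi$ be the spectral projections of $\Sigma$ and $\hSigma$ for the eigenvalues at most $\lambda$. Cauchy--Schwarz gives $\|\hGamma v\|\le\Delta\,(v^\top\hSigma v)^{1/2}$, so
\[
\big\|\ell_{\calD_n}\lth-\ell_{\calD_n}^{(0)}\big\|
=\big\|\hGamma\,\hSigma^{-1}\hPi(x-\hmu)\big\|
\le\Delta\,\big\|\hPi(x-\hmu)\big\|_{\hSigma}.
\]
If $v$ is a unit eigenvector of $\Sigma$ with eigenvalue $s>\lambda$, then
\[
(s-\lambda)\,\|\hPi v\|\le\|(sI-\hSigma)\hPi v\|=\|\hPi(\Sigma-\hSigma)v\|\le r_n .
\]
(This is the one-vector case of the estimate in \cite{DK70}.) The vector $(I-\Pi)(x-\mu)$ is a fixed linear combination of such eigenvectors, and $\hmu-\mu=O_P(r_n)$. Hence $\hPi(x-\hmu)=\hPi u+O_P(r_n)$, where $u\coloneqq\Pi(x-\mu)$. Since $\hPi$ commutes with $\hSigma$, and by \eqref{eq:inverse},
\[
\big\|\hPi(x-\hmu)\big\|_{\hSigma}\le\|u\|_{\hSigma}+O_P(r_n)=\|u\|_\Sigma+O_P(r_n).
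\]
Finally, $\|u\|_\Sigma=\|x-\mu\|_{\Sigma-\Sigma\lth}$. Adding the bounds from the two steps proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
We may assume $\Delta>0$. By \ref{C2}, some ball $B_d(y,\delta)$ has finite covering numbers at all scales, so it is separable. As $\calM$ is bounded and convex, a homothety centered at $y$ maps $\calM$ into this ball. Thus $\calM$ is separable and Theorem \ref{thm:sharp} applies. Let $D$ be the distance to be bounded. By \ref{C3} and the inequality $\|x-\mu\|_{\Sigma-\Sigma\lth}\le\bias(x)$,
\[
D\le\Delta\,\bias(x)+O_P(n^{-1/2}).
\]
Next, apply \eqref{eq:growth} to $F=d^2(y,\cdot)$ along a segment starting at $y$. It gives $t^2\ge\Cg t^\alpha$ for all small $t>0$, so $\alpha\ge2$ and $\gamma\coloneqq1/(\alpha-1)\le1$. Since $D\le\Delta$,
\[
D\le\Delta^{1-\gamma}D^\gamma\le\Delta\,\bias(x)^\gamma+O_P(n^{-\gamma/2}).\qedhere
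\]
\end{proof}

\section{Proof of Theorem \ref{thm:noise}}\label{app:noise}

\begin{proof}
Put $\kappa\coloneqq\|\bfZ-\bfX\|$, and let $\widetilde\mu$ be the mean of the $Z_i$. Then $\|A-B\|\le\kappa$ and $\sqrt n\,\|\hmu-\widetilde\mu\|\le\kappa$. Write $A_\tau=A^{(\tau)}$, and let $U_A,V_A$ be the orthogonal projections onto its column and row spaces. Define $B_\tau,U_B,V_B$ in the same way.

\paragraph{Step 1: The weights.}
By hypothesis, $\sqrt n\,(x-\hmu)=A^\top c$ for $c\coloneqq\sqrt n\,(A^\top)^\dagger(x-\hmu)$, and $\|c\|=\|x-\hmu\|_{\hSigma}$. The weight vectors of $\calD_n$ and $\tcalD_n$ are
\begin{align*}
w&=\boldsymbol1+n(A_\tau^\top)^\dagger(x-\hmu)=\boldsymbol1+\sqrt n\,U_Ac,\\
\widetilde w&=\boldsymbol1+n(B_\tau^\top)^\dagger(x-\widetilde\mu)
=\boldsymbol1+\sqrt n\,U_Bc+\sqrt n\,(B_\tau^\top)^\dagger\big\{(A-B)^\top c+\sqrt n\,(\hmu-\widetilde\mu)\big\}.
\end{align*}
By Lemma \ref{lem:proj}, Cauchy--Schwarz and $g\le\sigma_+(B)$, the distance between the two estimates is at most
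\[
\frac{\Delta}{\sqrt n}\,\|\widetilde w-w\|\le\Delta\Big\{\|U_A-U_B\|\,\|c\|+\frac{\kappa}{g}\,(\|c\|+1)\Big\}.
\]
It remains to show that $\|U_A-U_B\|\le\kappa/g$.

\paragraph{Step 2: The subspaces.}
We follow Wedin \cite{Wed72}. Let $S=(I-U_B)U_A$ and $T=(I-V_B)V_A$. If $A_\tau=0$, then $S=0$. Otherwise, the identities $S=SA_\tau A_\tau^\dagger$ and
\[
SA_\tau=(I-U_B)(A-B)V_A+(B-B_\tau)T
\]
give $\sigma_+(A)\|S\|\le\kappa+\sigma_-(B)\|T\|$. The same argument for $A^\top,B^\top$ gives this inequality with $S$ and $T$ exchanged. Hence $\|S\|\le\max\{\|S\|,\|T\|\}\le\kappa/g$. By symmetry, $\|U_B(I-U_A)\|\le\kappa/g$. For every $v\in\RR^n$ we conclude that
\[
\|(U_A-U_B)v\|^2=\|(I-U_B)U_Av\|^2+\|U_B(I-U_A)v\|^2
\le\frac{\kappa^2}{g^2}\big(\|U_Av\|^2+\|(I-U_A)v\|^2\big)=\frac{\kappa^2}{g^2}\|v\|^2.\qedhere
\]
\end{proof}

\end{document}
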